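# Minimax rates for multi-valued treatment heterogeneous effects and a spectral X-learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners for Conditional Average Treatment Effects (CATEs) have been extended to treatments with many levels, but the best achievable dependence of their error on the number $K$ of levels has remained unknown. We determine it over Hölder classes. For the error averaged over treatments (the mPEHE), we give upper and lower bounds that match up to constants, uniformly in $K$, the sample size and the share of controls. The rate has three regimes, one of which has no binary counterpart. When the nuisance functions are rough, the propensity scores are rougher than the baseline outcome, and the control group is large, estimating all effects on average is polynomially easier than estimating any given one. Polynomially many treatments can then be learned at the binary rate. The optimal estimator is an X-learner whose bias corrections are projected on estimated principal components of the propensity scores. We prove that naive extensions of binary meta-learners cannot attain this rate, and we derive the minimax rate for a continuous dose.

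## 1. Introduction

Decisions in medicine, engineering and public policy often involve a choice among many options. To personalize such a decision, one needs the effect of each option as a function of the covariates. With observational data, these effects must be separated from the dependence of both the treatment and the outcome on the same covariates.

For a binary treatment, the statistical limits of this task are well understood (Kennedy et al., 2024; Liu and Neykov, 2026). Acharki et al. (2023) asked what changes when the number $K$ of treatments grows. They extended the usual meta-learners, compared them through a criterion averaged over treatments, the mPEHE, and bounded their variances in a linear model. Their experiments favour an X-learner that uses every arm to estimate each effect. Their analysis has no lower bounds, so it leaves open how much of the cost of $K$ is unavoidable, and whether using the other arms is necessary.

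A natural guess is that the problem consists of $K$ binary problems with fewer observations each. In this paper we show that the guess fails for two reasons. First, all arms carry information on the baseline outcome. Second, the $K$ confounding biases are inner products of $K$ propensity scores with this *one* baseline. They can all be large only if the propensity scores share a common component. Such a component can be learned from the treatment labels, and the bias can be removed along it at little cost in variance.

**Contributions.** Our main result, Theorem 5.1, is the exact minimax rate of the mPEHE, with no logarithmic gap. It is attained by a new estimator, the spectral X-learner. Theorem 5.2 gives the rate for one prescribed effect and a lower bound for all learners that compare each arm with the control separately. Both can be polynomially slower than the optimal mPEHE. Theorem 5.3 gives the minimax rate for a continuous dose.

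## 2. Related work

**Meta-learners and minimax rates for CATEs.** Binary meta-learners were developed by Künzel et al. (2019), Nie and Wager (2021), Curth and van der Schaar (2021) and Kennedy (2023). Kennedy et al. (2024) found the pointwise minimax rate under conditions on the covariate density, and Liu and Neykov (2026) treated global losses. Hou and Li (2026) proved the pointwise lower bound under a uniform design and showed that rough designs can give slower rates. For $K=1$, our rate is the one of Kennedy et al. and of Liu and Neykov. Gao and Han (2020) studied unbalanced binary designs without propensity smoothness. The dependence of our second rate term on the share of controls parallels their dependence on the density ratio.

**Multiple treatments.** Besides Acharki et al. (2023), the closest work is Kramer et al. (2026), who obtain minimax results for mean potential outcomes with many treatment levels. Without further structure, their effective sample size is $n/K$, as in our first rate term. To our knowledge, the third term and the gap between average and individual error are new.

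**Tools.** We borrow second-order estimators of bilinear functionals from Robins et al. (2008), the use of separate folds for their two factors from Newey and Robins (2018), and their localization from Kennedy et al. (2024). Our lower bounds use mixtures over nuisance functions (Robins et al., 2009) inside Assouad's lemma, as in Bonvini et al. (2023). We split the design into small clusters, in the spirit of Shen et al. (2020). Spectral methods have been used against *hidden* confounding in linear models (Ćevid et al., 2020). Here all confounders are observed, and the spectral step controls the variance of a bias correction.

Section 3 states the problem, Section 4 defines the estimator, and Section 5 gives the results. Section 6 concludes. Full proofs are in the appendices.

## 3. Problem setting

We observe $n$ independent copies of $(X,T,Y)$, where $X\in[0,1]^d$ has density $f$, $T\in\{0,\dots,K\}$ and $Y=Y(T)\in[-1,1]$. Level $0$ is the control, and $1\le K<n$. Write
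$$
\mu_k(x)=\mathbb E[Y(k)\mid X=x],\qquad \tau_k=\mu_k-\mu_0 .
$$
The arms have known nominal shares
$$
\rho_0=\rho\in\Big[\frac1{K+1},\frac12\Big],\qquad \rho_1=\dots=\rho_K=\frac{1-\rho}K .
$$
This range runs from a balanced design to a large control group. The normalized generalized propensity scores $\pi_k(x)=\mathbb P(T=k\mid X=x)/\rho_k$ are unknown.

Let $\mathcal H^t(L)$ be the Hölder ball of functions whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $t-\lceil t\rceil+1$ and constant $L$. Fix $L\ge2$, $\alpha>0$ and $\gamma\ge\beta>0$.

**Assumption 3.1 (Unconfoundedness).** For each $k$, $Y(k)$ is independent of $T$ given $X$.

**Assumption 3.2 (Overlap).** $f\ge1/L$, and $\pi_k\ge1/L$ for each $k$.

**Assumption 3.3 (Smoothness).** For each $k$, $\pi_k\in\mathcal H^\alpha(L)$ and $\tau_k\in\mathcal H^\gamma(L)$. Moreover, $\mu_0\in\mathcal H^\beta(L)$ and $f\in\mathcal H^{\alpha\vee\beta}(L)$.

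Let $\mathcal P$ be the class of such laws. The density $f$ is unknown. We assume no similarity, sparsity or low-rank structure among the effects or among the propensity scores. The losses are the integrated versions of those used by Acharki et al. (2023):
$$
\mathrm{PEHE}_k^2=\int_{[0,1]^d}(\hat\tau_k-\tau_k)^2\,dx,\qquad \mathrm{mPEHE}^2=\frac1K\sum_{k=1}^K\mathrm{PEHE}_k^2 .
$$

Throughout, $s=\alpha+\beta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $L$ and the smoothness indices, and never on $n$, $K$ or $\rho$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

## 4. A spectral X-learner for multi-valued treatments

### 4.1 Localization and sample splitting

Given a target accuracy $\epsilon\in(0,1]$, set
$$
h=\frac1{\lceil\epsilon^{-1/\gamma}\rceil},\qquad S=\Big\lceil\frac{\gamma}{\alpha\wedge1}\Big\rceil,\qquad n_0=\frac n{8S},\qquad N=n_0h^d .
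$$
The estimator runs for $S$ rounds, each using four fresh folds. The $4S$ fold sizes are independent Poisson variables with mean $n_0$. If their sum exceeds $n$, we output zero.

Partition $[0,1]^d$ into cubes $H=x_H+h[0,1]^d$, which are treated separately. In a given cube put $Z=(X-x_H)/h$ and regard functions of $x$ as functions of $z\in[0,1]^d$. Inner products $\langle\cdot,\cdot\rangle$ are in $L^2(dz)$, and sums over a fold run over its units in $H$. Let $\phi(z)$ be an orthonormal basis of the polynomials of degree less than $\gamma$.

Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $2\lceil\gamma\rceil+\lceil\alpha\vee\beta\rceil$ on each dyadic cube of side $2^{-j}$. Define
$$
\delta_j=h2^{-j},\qquad w_j=2^{jd}/N^2,
$$
$$
j_0=\min\{j\ge0:2^{jd}\ge N\},\qquad J=\min\{j\ge j_0:\delta_j^s\le\epsilon\}.
$$
Let $\Psi_{j_0}$ be an orthonormal basis of $\mathcal V_{j_0}$. For $j>j_0$, let $\Psi_j$ be an orthonormal basis of $\mathcal V_j\ominus\mathcal V_{j-1}$ whose elements are each supported on one dyadic cube of level $j-1$. The vector $\Psi_j$ has $O(2^{jd})$ entries, and $|\Psi_j(z)|^2\lesssim2^{jd}$.

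### 4.2 Estimating many inner products at once

For two bounded statistics $U,V$ of one observation, put
$$
u_k=f\pi_k\,\mathbb E[U\mid T=k,Z=\cdot\,],\qquad v=f\,\mathbb E[V\mid Z=\cdot\,],\qquad \vartheta_k=\langle u_k,v\rangle .
$$
The coefficient vectors $u_{kj}=\langle u_k,\Psi_j\rangle$ and $v_j=\langle v,\Psi_j\rangle$ have the unbiased estimators
$$
\hat u_{kj}=\frac1{N\rho_k}\sum_{i\in\text{fold }1}\mathbf 1\{T_i=k\}U_i\Psi_j(Z_i),\qquad 
\hat v_j=\frac1N\sum_{i\in\text{fold }2}V_i\Psi_j(Z_i).
$$
Let $M_j$ be the matrix with rows $K^{-1/2}u_{kj}^\top$, $1\le k\le K$. Let $\hat M_j,\hat M_j',\hat M_j''$ be its estimates from folds 1, 3 and 4. The symmetric part $\hat G_j$ of $\hat M_j'(\hat M_j'')^\top$ is unbiased for the $K\times K$ Gram matrix $G_j=M_jM_j^\top$. Its entries are weighted counts of pairs of nearby units in two given arms.

Let $\Pi_j$ be the projector on the eigenvectors of the $R_j$ largest eigenvalues of $\hat G_j$, where
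$$
R_j=\begin{cases}K&\text{if }j=j_0\text{ or }\alpha\ge\beta,\\ K\wedge\lfloor\delta_j^s/\sqrt{w_j}\rfloor&\text{otherwise.}\end{cases}
$$
The estimators are
$$
\hat\vartheta_0=\sum_{j=j_0}^J\hat u_{0j}^\top\hat v_j,\qquad 
(\hat\vartheta_1,\dots,\hat\vartheta_K)^\top=\sqrt K\sum_{j=j_0}^J\Pi_j\hat M_j\hat v_j . \tag{1}
$$

### 4.3 Regression adjustment with all arms

Start from $\tilde\theta_k=0$ for all $k$. One round has three steps.

1. Apply (1), entry by entry, with
$$
(U,V)=(\phi\phi^\top,\,1),\qquad(\phi Y,\,1),\qquad(\phi,\;Y-\phi^\top\tilde\theta_T),
$$
where $\phi=\phi(Z)$. Call the results $\hat A_k$, $\hat B_k$ and $\hat D_k$.
2. Symmetrize $\hat A_k$ and raise its eigenvalues below $L^{-3}$ to $L^{-3}$. Put $\hat y_k=\hat A_k^{-1}(\hat B_k-\hat D_k)$.
3. Replace $\tilde\theta_k$ by the projection of $\hat y_k-\hat y_0$ on the Euclidean ball of radius $L$.

After $S$ rounds, output $\hat\tau_k=\phi^\top\tilde\theta_k$ on $H$. As in the X-learner of Acharki et al. (2023), the adjusted outcome $Y-\phi^\top\tilde\theta_T$ turns each unit, whatever its arm, into an approximate control.

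## 5. Theoretical analysis of the minimax error

Define the exponents
$$
q_1=2+\frac d\gamma,\qquad q_2=q_1+\frac d{\alpha+\beta},\qquad q_3=q_2-\frac{2(\beta-\alpha)_+}{\alpha+\beta},
$$
and the rates
$$
\epsilon_1=\Big(\frac Kn\Big)^{1/q_1},\qquad 
\epsilon_2=\Big(\frac1{\rho n^2}\Big)^{1/q_2},\qquad 
\epsilon_3=\Big(\frac K{n^2}\Big)^{1/q_3}.
$$

**Theorem 5.1.** *Uniformly over $1\le K<n$ and $1/(K+1)\le\rho\le1/2$,*
$$
\inf_{\hat\tau}\sup_{\mathcal P}\big(\mathbb E\,\mathrm{mPEHE}^2\big)^{1/2}\asymp\epsilon_1\vee\epsilon_2\vee\epsilon_3 .
$$
*The spectral X-learner with $\epsilon=\epsilon_1\vee\epsilon_2\vee\epsilon_3$ attains this rate. The lower bound holds even if $X$ is known to be uniform.*

Call a learner *pairwise* if each $\hat\tau_k$ depends only on all the covariates, on which units belong to arm $0$ and to arm $k$, and on the outcomes of those units.

**Theorem 5.2.** *Over the same range of $K$ and $\rho$:*

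*(a) For every $k\ge1$, with the infimum over all estimators based on the full sample,*
$$
\inf_{\hat\tau_k}\sup_{\mathcal P}\big(\mathbb E\,\mathrm{PEHE}_k^2\big)^{1/2}\asymp\epsilon_1\vee\Big(\frac K{n^2}\Big)^{1/q_2}.
$$

*(b) Every pairwise learner satisfies*
$$
\sup_{\mathcal P}\big(\mathbb E\,\mathrm{mPEHE}^2\big)^{1/2}\gtrsim\epsilon_1\vee\Big(\frac K{\rho n^2}\Big)^{1/q_2}.
$$

Now let $T\in[0,1]$ be a continuous dose, with $T=0$ denoting the control. The nominal law puts mass $1/2$ at $0$ and spreads mass $1/2$ uniformly on $(0,1]$. Let $\pi_t(x)$ be the conditional density of $T$ with respect to this law. Let $\mathcal P_\eta$ be the class in which Assumptions 3.1–3.3 hold at every level $t$, and $t\mapsto\tau_t(x)$ belongs to $\mathcal H^\eta(L)$ on $(0,1]$ for every $x$. No smoothness of $\pi_t$ in $t$ is required.

**Theorem 5.3.** *For every $\eta>0$ and $n\ge2$,*
$$
\inf_{\hat\tau}\sup_{\mathcal P_\eta}\Big(\mathbb E\iint(\hat\tau_t-\tau_t)^2\,dx\,dt\Big)^{1/2}\asymp 
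n^{-\frac1{q_1+1/\eta}}\vee n^{-\frac2{q_2}}\vee n^{-\frac2{q_3+1/\eta}} .
$$

**Sketch of the proofs.** Omitting level $j$ in (1) leaves the normalized bias $M_jv_j$, while estimating it in all $K$ directions costs variance $Kw_j$. Smoothness bounds the trace of $G_j$ by $O(\delta_j^{2\alpha})$, so $G_j$ has few large eigenvalues. We show that it can be estimated in operator norm with error $O(\sqrt{Kw_j})$. Keeping $R$ directions then costs
$$
Rw_j+\delta_j^{2\beta}\Big(\frac{\delta_j^{2\alpha}}{R+1}+\sqrt{Kw_j}\Big).
$$
Optimizing over $R$ and summing over levels gives the upper bound. For the lower bound $\epsilon_3$, the baseline and the propensity scores oscillate along one random field, with an unknown sign for each pair of arms. The effects are chosen so that an isolated unit reveals nothing about these signs. We then bound the information in clusters of nearby units. Appendices A–C give the full proofs.

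### 5.1 General comments and insights

**The three terms.** The term $\epsilon_1$ is the oracle rate of nonparametric regression with $n/K$ observations. The term $\epsilon_2$ is the cost of confounding in the control arm, which affects every contrast. The term $\epsilon_3$ is the cost of learning in which direction each treated arm is confounded.

**Balanced designs.** If $\rho=1/(K+1)$, the rate is $\epsilon_1\vee(K/n^2)^{1/q_2}$. In the second term the effective sample size is $n/\sqrt K$, against at most $n/K$ for pairwise learners. For $K\asymp n^\kappa$ with $\kappa<1$, the oracle rate is attainable if and only if
$$
\alpha+\beta\ge(1-\kappa)\,d/q_1 .
$$
Pairwise learners need $\alpha+\beta\ge d/q_1$ for every such $\kappa$.

**Large control groups.** Let $\rho=1/2$, $\alpha<\beta$ and $\alpha+\beta<d/q_1$. The minimax mPEHE stays at the binary rate $n^{-2/q_2}$ exactly when $K\lesssim n^{\kappa_0}$, where
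$$
\kappa_0=\min\{2(q_2-q_3),\;q_2-2q_1\}/q_2>0 .
$$
In contrast, the rate for one prescribed effect deteriorates as soon as $K\to\infty$. Any given arm can be made hard to estimate, but a constant fraction of the arms cannot be made that hard at once.

**An example.** Take $d=\gamma=10$, $\alpha=1/4$, $\beta=3/4$, $\rho=1/2$ and $K\asymp n^\kappa$. The minimax mPEHE is of order
$$
\begin{cases}
n^{-2/13}&\text{if }0\le\kappa\le2/13,\\
n^{-(2-\kappa)/12}&\text{if }2/13\le\kappa\le2/3,\\
n^{-(1-\kappa)/3}&\text{if }2/3\le\kappa<1 .
\end{cases}
$$
All three regimes occur. Both rates in Theorem 5.2 are polynomially slower for $0<\kappa<7/10$.

**Table 1.** The error is the maximum of $\epsilon_1$ and the entry shown.

| Problem | Balanced design | Large control group |
|---|---|---|
| mPEHE, best learner | $(K/n^2)^{1/q_2}$ | $n^{-2/q_2}\vee(K/n^2)^{1/q_3}$ |
| One effect, best learner | $(K/n^2)^{1/q_2}$ | $(K/n^2)^{1/q_2}$ |
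| mPEHE, pairwise learners (lower bound) | $(K^2/n^2)^{1/q_2}$ | $(K/n^2)^{1/q_2}$ |

### 5.2 Specific comments for each meta-learner

**T-, M-, DR- and naive X-learners.** These learners are pairwise when their nuisance functions are fitted one level at a time. Theorem 5.2(b) then applies to every choice of base learner. It also applies to a minimax-optimal binary estimator run on each pair $\{0,k\}$.

**X-learner.** Regression adjustment with all arms is optimal once it is combined with the correction (1). This supports the pooling proposed by Acharki et al. (2023). We do not claim that their uncorrected X-learner is optimal.

**S-learner.** Acharki et al. observed that its error levels off as a smooth dose is discretized more finely. Theorem 5.3 gives the optimal error with a continuum of doses. Its proof shows that, at accuracy $\epsilon$, the continuum behaves like $\epsilon^{-1/\eta}$ unrelated arms.

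## 6. Conclusion

We have determined how the optimal error of CATE estimation depends on the number of treatments. With rough nuisance functions, the problem does not reduce to binary comparisons. The arms share information about the baseline, and their confounding biases can be corrected jointly.

The results concern rates, and we have not studied the estimator numerically. It uses known smoothness indices, bounded outcomes and a smooth covariate density. Adaptation, rough designs and a spectral correction for arbitrary base learners are left for future work.

---

Appendix A proves the upper bounds in Theorems 5.1 and 5.2. Appendix B proves their lower bounds. Appendix C proves Theorem 5.3.

## A. Proofs of the upper bounds

### Step 0. Set-up

The fold sizes exceed $n$ in total with probability at most $e^{-n/6}$, and the loss is bounded. We may therefore analyze the estimator with an unlimited supply of observations. The folds are then independent Poisson processes. Fix a cube $H$.

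Since $\epsilon\ge\epsilon_1$, we have $N\gtrsim K\epsilon^{-2}\ge1$ and $\epsilon\ge n^{-1/q_1}$. Hence
$$
w_{j_0}\asymp\frac1N\lesssim\frac{\epsilon^2}K,\qquad \delta_{j_0}\asymp n^{-1/d},\qquad J\lesssim\log n,\qquad Kw_j\delta_j^d=\frac K{Nn_0}\lesssim\frac{\epsilon^2}n . \tag{2}
$$
If $J>j_0$, then $\delta_J\asymp\epsilon^{1/s}$ and $w_J\asymp n^{-2}\epsilon^{2-q_2}$. In that case $\epsilon\ge\epsilon_2\vee\epsilon_3$ gives
$$
w_J\lesssim\rho\epsilon^2,\qquad 
Kw_J\lesssim\begin{cases}\epsilon^2&\text{if }\alpha\ge\beta,\\ \delta_J^{4\alpha}&\text{if }\alpha<\beta.\end{cases} \tag{3}
$$

### Step 1. Estimation of the Gram matrices

We use Theorem 3.1 and Corollary 3.2 of Bandeira and van Handel (2016) in the following form. If $(b_{kl})$ is a deterministic $K\times K$ matrix and $\varepsilon_{kl}$ are independent uniform signs, then
$$
\mathbb E\|(\varepsilon_{kl}b_{kl})\|\lesssim\max_k|b_{k\cdot}|+\max_l|b_{\cdot l}|+\max_{k,l}|b_{kl}|\sqrt{\log(2K)} . \tag{4}
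$$

**Lemma A.1.** *Let $\Xi_i$ be finitely many independent $K\times K$ random matrices, each with at most one nonzero entry, of modulus at most one. Suppose that $\sum_i\mathbb P((\Xi_i)_{kl}\ne0)\le\nu$ for all $k,l$. Then*
$$
\mathbb E\Big\|\sum_i(\Xi_i-\mathbb E\Xi_i)\Big\|\lesssim\min\big\{\sqrt{K\nu}+\log^{3/2}(2K),\;K^2\nu\big\}.
$$

*Proof.* The second bound is the triangle inequality. For the first, symmetrization reduces the problem to $\mathbb E\|\sum_i\varepsilon_i\Xi_i\|$.

For each $i$, draw a sequence of independent copies of $\varepsilon_i\Xi_i$ and keep an initial segment of independent Poisson(1) length. Let $W$ be the sum of all kept matrices. Given the first element of each sequence, the mean of $W$ is $1-e^{-1}$ times the sum of these elements. By Jensen's inequality, it suffices to bound $\mathbb E\|W\|$.

By Poisson splitting, the entries of $W$ are independent. They are symmetric compound Poisson variables with jump rate at most $\nu$ and jumps bounded by one. Thus
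$$
\mathbb Ee^{xW_{kl}}\le e^{\nu(\cosh x-1)},\qquad \mathbb EW_{kl}^2\le\nu,\qquad \mathbb EW_{kl}^4\le\nu+3\nu^2 .
$$
Put $\ell=\log(2K)$ and $\Gamma=C(\sqrt{\nu\ell}+\ell)$, with $C$ large enough that $\mathbb P(|W_{kl}|>\Gamma)\le K^{-4}$. By Cauchy–Schwarz, the entries larger than $\Gamma$ in modulus form a matrix with expected squared Frobenius norm $O(1+\nu)$.

In the remaining matrix, each squared row or column norm $\Sigma$ is a sum of independent variables in $[0,\Gamma^2]$, with $\mathbb E\Sigma\le K\nu$. So $\mathbb Ee^{\Sigma/\Gamma^2}\le e^{2K\nu/\Gamma^2}$, and the expected maximum of these $2K$ quantities is at most $2K\nu+\Gamma^2\ell$. Applying (4) conditionally on the moduli of the entries gives $\mathbb E\|W\|\lesssim\sqrt{K\nu}+\Gamma\sqrt\ell$. The claim follows because $\ell^2\lesssim K$. ∎

**Lemma A.2.** *If $|U|\lesssim1$ and $j>j_0$, then*
$$
\mathbb E\|\hat G_j-G_j\|\lesssim\sqrt{Kw_j}+Kw_j\log^4n .
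$$

*Proof.* Let $e_1,\dots,e_K$ be the standard basis and put $e_0=0$. Then
$$
\hat M_j'(\hat M_j'')^\top=\sum_{i\in\text{fold }3}\ \sum_{i'\in\text{fold }4}\frac{U_iU_{i'}\Psi_j(Z_i)^\top\Psi_j(Z_{i'})}{KN^2\rho_1^2}\,e_{T_i}e_{T_{i'}}^\top .
$$
Each coefficient is $O(Kw_j)$. It vanishes unless both units lie in the same dyadic cube $Q$ of level $j-1$.

In each fold, the number of units in $Q$ is Poisson with mean at most $\Lambda=LN2^{-(j-1)d}\le L$. It is therefore at least $m$ with probability at most $\Lambda^m/m!$. Represent these units as an initial segment of an i.i.d. sequence independent of their number. Each has any given label $k\ge1$ with probability at most $L/K$.

For $m,m'\ge1$, let layer $(m,m')$ consist, for each $Q$, of the term pairing its $m$-th unit in fold 3 with its $m'$-th unit in fold 4, when both exist. The terms of a layer are independent across cubes. After division by a constant multiple of $Kw_j$, they satisfy Lemma A.1 with
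$$
\nu_{mm'}=2^{(j-1)d}\,\frac{\Lambda^{m+m'}}{m!\,m'!}\,\frac{L^2}{K^2}\lesssim\frac1{K^2w_j}\,\frac{L^{m+m'}}{m!\,m'!}.
$$
For $m,m'\le\log n$, use the first bound of that lemma. These bounds sum to $O((Kw_j)^{-1/2}+\log^{7/2}n)$. For the other layers, use the second bound. As $1/w_j\le N\le n$, these sum to at most a constant times
$$
n\sum_{m>\log n}\frac{L^m}{m!}\le\sum_m\frac{(eL)^m}{m!}=O(1).
$$
Multiply by $Kw_j$. Taking the symmetric part does not increase the error. ∎

### Step 2. Estimation of the inner products

**Proposition A.3.** *Let $\epsilon=\epsilon_1\vee\epsilon_2\vee\epsilon_3$ and $|U|,|V|\lesssim1$. Suppose that, for all $k\ge0$ and $j>j_0$,*
$$
|u_{kj}|\lesssim\delta_j^\alpha,\qquad v_j=v_j^\circ+v_j^\bullet,\qquad|v_j^\circ|\lesssim\delta_j^\beta,\qquad|v_j^\bullet|\le\zeta . \tag{5}
$$
*Then*
$$
\mathbb E(\hat\vartheta_0-\vartheta_0)^2+\frac1K\sum_{k=1}^K\mathbb E(\hat\vartheta_k-\vartheta_k)^2\lesssim\epsilon^2+h^{2\alpha}\zeta^2 .
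$$
*If $\alpha\ge\beta$ and $\zeta=0$, the conclusion also holds when $\alpha$ and $\beta$ are exchanged in (5).*

*Proof.* By Parseval's identity, $\vartheta_k=\sum_{j\ge j_0}u_{kj}^\top v_j$. The levels $j>J$ contribute $O(\epsilon+h^\alpha\zeta)$, uniformly in $k$.

The variance formula for Poisson sums and the orthonormality of $\Psi_j$ give
$$
\operatorname{Cov}(\hat u_{kj})\preceq\frac C{N\rho_k}I,\qquad\operatorname{Cov}(\hat v_j)\preceq\frac CNI,\qquad\mathbb E|\hat v_j|^2\lesssim\frac{2^{jd}}N . \tag{6}
$$
Since the folds are independent and $w_j\ge1/N$, the variance of $\hat u_{kj}^\top\hat v_j$ is $O(w_j/\rho_k)$. Summing standard deviations over $j$, we obtain
$$
\mathbb E\Big(\sum_{j=j_0}^J\hat u_{kj}^\top\hat v_j-\vartheta_k\Big)^2\lesssim\frac{w_J}{\rho_k}+\epsilon^2+h^{2\alpha}\zeta^2 . \tag{7}
$$
By (2) and (3), this settles the control arm. It settles all arms if $J=j_0$ or $\alpha\ge\beta$. When $\zeta=0$, the bound (7) uses only the sum of the two exponents in (5), which proves the last assertion.

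Now let $\alpha<\beta$ and $J>j_0$. Level $j_0$ contributes mean squared error $O(Kw_{j_0})=O(\epsilon^2)$. For $j_0<j\le J$, write
$$
\Pi_j\hat M_j\hat v_j-M_jv_j=\Pi_j(\hat M_j\hat v_j-M_jv_j)-(I-\Pi_j)M_jv_j^\circ-(I-\Pi_j)M_jv_j^\bullet . \tag{8}
$$

*First term.* The objects $\Pi_j$, $\hat M_j$ and $\hat v_j$ are independent. The rows of $\hat M_j$ are also independent, by Poisson splitting. Given $\hat v_j$, the coordinates of $(\hat M_j-M_j)\hat v_j$ are thus independent and centered, with variance $O(|\hat v_j|^2/N)$. By (6), the first term has mean square at most a constant times
$$
\frac{R_j\,\mathbb E|\hat v_j|^2}N+\frac{R_j\|M_j\|^2}N\lesssim R_jw_j\le\delta_j^s\sqrt{w_j}.
$$

*Second term.* It vanishes if $R_j=K$. Otherwise $R_j+1\ge\delta_j^s/\sqrt{w_j}$. Writing eigenvalues in decreasing order, Weyl's inequality gives
$$
\|(I-\Pi_j)M_j\|^2\le\lambda_{R_j+1}(\hat G_j)+\|\hat G_j-G_j\|\le\frac{\operatorname{tr}G_j}{R_j+1}+2\|\hat G_j-G_j\| .
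$$
By (5), $\operatorname{tr}G_j=\|M_j\|_F^2\lesssim\delta_j^{2\alpha}$. By (2) and (3), $Kw_j\lesssim\delta_J^{4\alpha}\lesssim n^{-4\alpha/d}$. Lemma A.2 therefore gives $\mathbb E\|\hat G_j-G_j\|\lesssim\sqrt{Kw_j}$. The second term has mean square
$$
O\big(\delta_j^s\sqrt{w_j}+\delta_j^{2\beta}\sqrt{Kw_j}\big).
$$

*Third term.* Its norm is $O(\delta_j^\alpha\zeta)$, and these bounds sum to $O(h^\alpha\zeta)$.

By Minkowski's inequality, it remains to show that $\sum_{j_0<j\le J}\sqrt{x_j}\lesssim\epsilon$ for each of the sequences
$$
x_j=\delta_j^s\sqrt{w_j}\qquad\text{and}\qquad x_j=\delta_j^{2\beta}\sqrt{Kw_j}.
$$
They are proportional to $\delta_j^{t-d/2}$, with $t=s$ and $t=2\beta$ respectively.

If $t<d/2$, the sequence increases geometrically, and $x_J\lesssim\epsilon^2$ by (3). If $t\ge d/2$, then (2) gives $x_j\le(Kw_j\delta_j^d)^{1/2}\lesssim\epsilon n^{-1/2}$. The sum is then $O(\epsilon^{1/2}n^{-1/4}\log n)$. This is $O(\epsilon)$ because $\epsilon\ge n^{-1/q_1}$ and $q_1>2$. ∎

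### Step 3. Contraction of the regression adjustment

Put $\theta_k=\langle\phi,\tau_k\rangle$. Then $\theta_0=0$, $|\theta_k|\le L$, and $\|\tau_k-\phi^\top\theta_k\|_\infty\lesssim h^\gamma\le\epsilon$ on $H$.

Condition on the previous rounds. Note that $\tilde\theta_0=0$ in every round, and set
$$
\Delta^2=\frac1K\sum_{k=1}^K|\tilde\theta_k-\theta_k|^2,\qquad g=\sum_{l=1}^K\rho_l\pi_l(\tau_l-\phi^\top\tilde\theta_l).
$$
The adjusted outcome has conditional mean $\mu_0+g$ given $Z$. The three targets of the current round are therefore
$$
A_k=\int\phi\phi^\top\pi_kf^2,\qquad B_k=\int\phi\,\pi_kf^2(\mu_0+\tau_k),\qquad D_k=\int\phi\,\pi_kf^2(\mu_0+g).
$$
Assumption 3.2 gives $A_k\succeq L^{-3}I$.

Let $c=\sum_{l\ge1}\rho_l\pi_l(x_H)(\theta_l-\tilde\theta_l)$. Each $\pi_l$ varies by $O(h^{\alpha\wedge1})$ on $H$, so
$$
\|g\|_\infty\lesssim\epsilon+\Delta,\qquad\|g-\phi^\top c\|_\infty\lesssim\epsilon+h^{\alpha\wedge1}\Delta .
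$$
Consequently, for every $k\ge0$,
$$
y_k:=A_k^{-1}(B_k-D_k)=\theta_k-c+O(\epsilon+h^{\alpha\wedge1}\Delta). \tag{9}
$$
The vector $c$ is the same for all arms and cancels in $y_k-y_0$.

We now check (5). Consider a function in $\mathcal H^t(C)$, with $t\le\alpha\vee\beta$, multiplied by $1$ or by an entry of $\phi$ or $\phi\phi^\top$. Taylor expansion of the first factor on each dyadic cube shows that the product is within $O(\delta_j^t)$ of $\mathcal V_{j-1}$. Its coefficient vector at level $j>j_0$ thus has norm $O(\delta_j^t)$. This applies as follows.

- For $A_k$, we have $u_k=\phi\phi^\top\pi_kf$ and $v=f$. So (5) holds with $\zeta=0$.
- For $B_k$, we have $u_k=\phi\pi_k\mu_kf$ and $v=f$. The exponents are $\alpha\wedge\beta$ and $\alpha\vee\beta$, and $\zeta=0$. Both orderings of $\alpha,\beta$ are covered by Proposition A.3.
- For $D_k$, we have $u_k=\phi\pi_kf$ and $v=f\mu_0+fg$. So (5) holds with $\zeta\lesssim\epsilon+\Delta$.

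The modification of $\hat A_k$ is the Frobenius projection on a convex set containing $A_k$, so it does not increase the error. Moreover, $|y_k|\lesssim1$ and
$$
\hat y_k-y_k=\hat A_k^{-1}\big[(\hat B_k-B_k)-(\hat D_k-D_k)-(\hat A_k-A_k)y_k\big]. \tag{10}
$$
Projection on the ball of radius $L$ does not increase the distance to $\theta_k$. Combining Proposition A.3 with (9) and (10) yields
$$
\mathbb E[\Delta_{\rm new}^2\mid\text{previous rounds}]\lesssim\epsilon^2+h^{2(\alpha\wedge1)}\Delta^2 . \tag{11}
$$
Initially $\Delta\le L$. The number $S$ of rounds is a constant, and $h^{S(\alpha\wedge1)}\le\epsilon$. Hence $\mathbb E\Delta^2\lesssim\epsilon^2$ after the last round. Adding the polynomial approximation error and averaging over cubes proves the upper bound in Theorem 5.1.

For Theorem 5.2(a), take $\epsilon=\epsilon_1\vee(K/n^2)^{1/q_2}$ and $R_j=K$ at all levels. The computations of Step 0 give $Kw_J\lesssim\epsilon^2$. Thus (7) bounds the error of each arm separately by $O(\epsilon^2+h^{2\alpha}\zeta^2)$. By (9) and (10), the right side of (11) then bounds the conditional mean of $|\tilde\theta_k^{\rm new}-\theta_k|^2$ for each $k$. The same iteration concludes the proof. ∎

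## B. Proofs of the lower bounds

### Step 0. Assouad's lemma and the oracle term

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over product measures.

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let the data have law $P_\sigma$, where $\sigma$ is a vector of signs. Let the target be $\sum_\iota\sigma_\iota b_\iota$, where the $b_\iota$ are orthogonal in a Hilbert space. Suppose $\mathrm{Hel}^2(P_\sigma,P_{\sigma'})\le1$ whenever $\sigma$ and $\sigma'$ differ in one sign. Then the squared risk of every estimator, averaged over uniform $\sigma$, is at least a universal constant times $\sum_\iota\|b_\iota\|^2$. We may take $P_\sigma$ to be a mixture of sampling laws that share the same target.

Throughout, $X$ is uniform. The potential outcomes take values in $\{-1,1\}$ and are independent of $T$ given $X$. For the rate $\epsilon$ under consideration, take $h=1/\lceil\epsilon^{-1/\gamma}\rceil$ and the cubes $H$ of Section 4.1. Fix a nonzero $g\in C_c^\infty((0,1)^d)$ with $0\le g\le1$, and put $g_H(x)=g((x-x_H)/h)$. In this appendix $c>0$ is a small constant, and implicit constants do not depend on it.

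For $\epsilon=\epsilon_1$, take $\pi_k=1$, $\mu_0=0$ and $\tau_k=ch^\gamma\sum_H\sigma_{H,k}g_H$. These laws belong to $\mathcal P$. Changing one sign gives $\mathrm{Hel}^2\lesssim c^2n\rho_1h^{d+2\gamma}\le c^2$. Assouad's lemma gives an average risk $\gtrsim\epsilon_1^2$ for each arm. This proves the term $\epsilon_1$ in all statements. For the other terms, we may therefore assume $\epsilon\ge\epsilon_1$.

### Step 1. A confounding field shared by the arms

Choose $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{\iota\in\mathbb Z^d}\psi(x-\iota)^2=1$. Such a function is obtained by normalizing a bump that is positive on $[-1/2,1/2]^d$. Set
$$
\delta=c\epsilon^{1/s},\qquad a=c\delta^\alpha,\qquad b=c\delta^\beta,\qquad\xi_H(x)=\sum_\iota\lambda_{H,\iota}\,\psi(x/\delta-\iota),
$$
where the $\lambda_{H,\iota}$ are independent uniform signs. At every point,
$$
|\xi_H|\le2^{d/2},\qquad\mathbb E_\lambda\xi_H=0,\qquad\mathbb E_\lambda\xi_H^2=1 .
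$$

Let $\mathbb E_\rho$ and $\mathbb P_\rho$ refer to the nominal law of $T$. For each cube choose a function $\omega_H$ of the treatment level, with $|\omega_H|\le1$ and $\mathbb E_\rho\omega_H(T)=0$. On $H$, define
$$
\pi_k=1+a\,\omega_H(k)\,g_H\xi_H,\qquad\mu_k=b\,g_H\xi_H-ab\,\omega_H(k)\,g_H^2 . \tag{12}
$$
The effects
$$
\tau_k=ab\,(\omega_H(0)-\omega_H(k))\,g_H^2
$$
do not depend on $\lambda$.

We verify in Step 3 that $\delta\le h$. Given this, derivatives of order $m$ of $g_H\xi_H$ are $O(\delta^{-m})$, and these functions vanish near the boundary of $H$. Also $ab\lesssim c^2h^\gamma$ and $\gamma\ge\beta$. So (12) defines a law in $\mathcal P$ when $c$ is small.

To treat pairwise learners, we allow part of the data to be hidden. Let $\mathcal A$ be a set of levels with nominal mass $\bar\rho$ such that
$$
\mathbb E_\rho[\omega_H(T)\mathbf 1\{T\in\mathcal A\}]=0\quad\text{for every }H. \tag{13}
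$$
Call a unit *retained* if $T_i\in\mathcal A$. We observe all covariates, the set of retained units, and $(T_i,Y_i)$ for those units. Let $\bar P_\omega$ be the law of these data, averaged over $\lambda$. Taking all levels in $\mathcal A$ gives the full sample.

### Step 2. The distance between mixtures

**Lemma B.1.** *There is a constant $c_0>0$ such that the following holds when $n\bar\rho\delta^d\le c_0$. Let $\omega,\omega'$ satisfy the conditions of Step 1 and agree outside one cube $H$.*

*(i) If $\omega_H'=-\omega_H$, then*
$$
\mathrm{Hel}^2(\bar P_\omega,\bar P_{\omega'})\lesssim n^2\bar\rho\,h^d\delta^d\,a^2b^2\;\mathbb E_\rho[\omega_H(T)^2\mathbf 1\{T\in\mathcal A\}] .
$$

*(ii) If all levels are retained and $\omega_H'$ is obtained by changing the sign of $\omega_H$ on a set $\mathcal S$ of levels, then*
$$
\mathrm{Hel}^2(\bar P_\omega,\bar P_{\omega'})\lesssim n^2h^d\delta^d\,a^2(a+b)^2\;\mathbb P_\rho(T\in\mathcal S).
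$$

*Proof.* By (13), units are retained independently with probability $\bar\rho$, whatever the covariates, $\lambda$ and $\omega$. Condition on the covariates and the retained set. The squared Hellinger distance is the expectation of its conditional version.

Link two retained units in $H$ if their covariates are at sup-distance less than $2\delta$, and call the connected components *clusters*. Different clusters depend on disjoint sets of signs $\lambda_{H,\iota}$. Both conditional laws therefore factor over the clusters, with a common factor for the units outside $H$. It suffices to sum the squared Hellinger distances of the clusters.

A cluster of size $m$ contains one of the $m^{m-2}$ spanning trees on its units. So the expected number of such clusters is at most
$$
\binom nm\bar\rho^{\,m}m^{m-2}h^d(4\delta)^{d(m-1)}\le e^m\,n\bar\rho h^d\,(4^dn\bar\rho\delta^d)^{m-1}. \tag{14}
$$

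Fix a cluster of size $m$. As reference measure, let its labels be independent with the nominal law conditioned on $\mathcal A$, and its outcomes be independent uniform signs. Write $\omega_i=\omega_H(T_i)$, $g_i=g_H(X_i)$ and $\xi_i=\xi_H(X_i)$. The density of the cluster is
$$
p_\omega=\mathbb E_\lambda\prod_{i=1}^m(1+a\omega_ig_i\xi_i)\big(1+Y_i(bg_i\xi_i-ab\omega_ig_i^2)\big)=\mathbb E_\lambda\prod_{i=1}^m(1+F_{1i}+F_{2i}+F_{3i}),
$$
where
$$
F_{1i}=a\omega_ig_i\xi_i,\qquad F_{2i}=bY_ig_i(1-a^2\omega_i^2g_i^2)\xi_i,\qquad F_{3i}=abY_i\omega_ig_i^2(\xi_i^2-1).
$$
All three have $\lambda$-mean zero. In particular, clusters of size one contribute nothing. For small $c$ we have $p_\omega,p_{\omega'}\ge2^{-m}$, so the squared Hellinger distance of the cluster is at most $2^m\int(p_\omega-p_{\omega'})^2$.

Expand the product into $4^m$ monomials. Let $n_1,n_2,n_3$ count the factors of each type in a monomial.

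In case (i), a monomial contributes to $p_\omega-p_{\omega'}$ only if $n_1+n_3$ is odd. By the symmetry $\lambda\mapsto-\lambda$, its mean vanishes unless $n_1+n_2$ is even. So either $n_3\ge1$, or both $n_1$ and $n_2$ are odd. In both cases the monomial is bounded by $C^mab\max_i|\omega_i|$. With a larger $C$, the squared Hellinger distance of the cluster is at most
$$
C^ma^2b^2\,\mathbb E_\rho[\omega_H(T)^2\mathbf 1\{T\in\mathcal A\}]/\bar\rho .
$$

In case (ii), the factors $F_{2i}$ are unchanged. A contributing monomial must contain $F_{1i}$ or $F_{3i}$ for some $i$ with $T_i\in\mathcal S$. It must also contain a second nonconstant factor, since otherwise its mean is zero. It is thus bounded by $C^ma(a+b)\max_i\mathbf 1\{T_i\in\mathcal S\}$. With a larger $C$, the squared Hellinger distance of the cluster is at most
$$
C^ma^2(a+b)^2\,\mathbb P_\rho(T\in\mathcal S).
$$

Multiply these bounds by (14) and sum over $m\ge2$. For small $c_0$, the series is geometric and is bounded by a constant times its first term. ∎

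### Step 3. Obtaining the lower bounds

Each of the four rates considered below satisfies
$$
\epsilon\le1,\qquad n^2\bar\rho\,\epsilon^{q_2}\lesssim K,\qquad\bar\rho\ge1/(2K).
$$
Together with $n\epsilon^{q_1}\ge K$, these give $n\bar\rho\delta^d\lesssim c^d$ and $n\bar\rho h^d\gtrsim1$. For small $c$, we therefore have $\delta\le h$, and Lemma B.1 applies. Note also that
$$
h^d\delta^da^2b^2\lesssim c^d\epsilon^{q_2},\qquad h^d\delta^da^2(a+b)^2\lesssim c^d\epsilon^{q_3},\qquad ab=c^{2+s}\epsilon,\qquad\sum_H\int g_H^4\asymp1 .
$$
In the first three constructions, all levels are retained.

**The term $\epsilon_2$.** Take $\epsilon=\epsilon_2$. Put $\omega_H(0)=\sigma_H$ and $\omega_H(k)=-\sigma_H\rho/(1-\rho)$ for $k\ge1$. Then $\mathbb E_\rho\omega_H^2\le2\rho$. By Lemma B.1(i), changing one sign gives $\mathrm{Hel}^2\lesssim c^dn^2\rho\epsilon^{q_2}=c^d$. On $H$, every $\tau_k$ with $k\ge1$ equals $\sigma_Hab\,g_H^2/(1-\rho)$. Assouad's lemma gives a squared risk $\gtrsim a^2b^2$, which is of order $\epsilon_2^2$.

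**The term $\epsilon_3$.** If $K=1$, then $\epsilon_3\le\epsilon_2$. For $K\ge2$, take $\epsilon=\epsilon_3$ and
$$
\omega_H(2l-1)=\sigma_{H,l},\qquad\omega_H(2l)=-\sigma_{H,l},\qquad1\le l\le\lfloor K/2\rfloor,
$$
with $\omega_H=0$ at the other levels. One sign affects a set of levels of mass at most $2/K$. Lemma B.1(ii) gives $\mathrm{Hel}^2\lesssim c^dn^2\epsilon^{q_3}/K=c^d$. Different signs control disjoint sets of pairs (arm, cube), and at least half of the treated arms are involved. Assouad's lemma gives a squared mPEHE $\gtrsim a^2b^2$, which is of order $\epsilon_3^2$. This completes the proof of Theorem 5.1.

**One prescribed effect.** Take $\epsilon=(K/n^2)^{1/q_2}$. Put $\omega_H(k)=\sigma_H$, $\omega_H(0)=-\sigma_H\rho_1/\rho$, and $\omega_H=0$ elsewhere. Since $\rho_1\le\rho$, this choice is admissible and $\mathbb E_\rho\omega_H^2\le2/K$. Lemma B.1(i) gives $\mathrm{Hel}^2\lesssim c^d$. As $|\tau_k|\ge ab\,g_H^2$ on $H$, Assouad's lemma proves the lower bound in Theorem 5.2(a).

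**Pairwise learners.** The case $K=1$ follows from Theorem 5.1. For $K\ge2$, take $\epsilon=(K/(\rho n^2))^{1/q_2}$. Pair the arms as above, but use one sign per cube:
$$
\omega_H(2l-1)=\sigma_H,\qquad\omega_H(2l)=-\sigma_H .
$$
Fix a paired arm $k$, with partner $k'$, and let $\mathcal A=\{0,k,k'\}$. Condition (13) holds, and $\rho\le\bar\rho\le3\rho$. A pairwise estimator $\hat\tau_k$ is a function of the data observed under $\mathcal A$. By Lemma B.1(i), changing one sign gives $\mathrm{Hel}^2\lesssim c^dn^2\rho\epsilon^{q_2}/K=c^d$ for these data.

The squared risk of $\hat\tau_k$, averaged over $\sigma$ and $\lambda$, is therefore $\gtrsim a^2b^2$. The prior does not depend on $k$, so we can average this bound over the paired arms. This proves Theorem 5.2(b). ∎

## C. Proof of Theorem 5.3

### Step 0. The effective number of arms

Let $\epsilon_*$ be the rate in the theorem, and put $K=\lfloor\epsilon_*^{-1/\eta}\rfloor$, so that $1\le K<n$. Let $\epsilon=\epsilon_1\vee\epsilon_2\vee\epsilon_3$ for this $K$ and $\rho=1/2$.

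The definition of $\epsilon_*$ gives $K/n\le\epsilon_*^{q_1}$, $n^{-2}\le\epsilon_*^{q_2}$ and $K/n^2\le\epsilon_*^{q_3}$. At least one of these is an equality up to a factor of two. Hence
$$
\epsilon\asymp\epsilon_*\asymp K^{-\eta}.
$$
Define arm $k\ge1$ as the dose interval $I_k=((k-1)/K,k/K]$, with local coordinate $\bar t=Kt-k+1$.

### Step 1. The upper bound

Let $\chi(\bar t)$ be an orthonormal basis of the polynomials of degree less than $\eta$ on $[0,1]$, with first element $1$. Run the estimator of Section 4 with two changes. In the treated arms, replace $\phi(z)$ by $\Phi(\bar t,z)=\chi(\bar t)\otimes\phi(z)$. In the update, subtract $(\hat y_0,0,\dots,0)$ in place of $\hat y_0$.

Proposition A.3 allows any bounded statistics $U,V$, so it applies to these arms. It remains to check Step 3 of Appendix A. For $k\ge1$, the targets become
$$
A_k=\iint\Phi\Phi^\top\pi_tf^2\,d\bar t\,dz\succeq L^{-3}I,\qquad B_k-D_k=\iint\Phi\,\pi_tf^2(\tau_t-g)\,d\bar t\,dz,
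$$
where
$$
g(z)=\sum_{l\ge1}\rho_l\int_{t\in I_l}\pi_t\,(\tau_t-\Phi^\top\tilde\theta_l)\,d\bar t .
$$
That step used three facts, all of which remain true.

- The projection $\Phi^\top\theta_k$ approximates $\tau$ on $I_k\times H$ within $O(h^\gamma+K^{-\eta})=O(\epsilon)$. Indeed, it is the composition of the polynomial projections in $z$ and in $\bar t$, each of which is bounded in supremum norm. Also $|\theta_k|\le L$.
- Each function $u_k$ is an average over $\bar t$, with bounded weights, of functions of the form treated there. The functions $v$ have the same form as before. So the coefficient bounds hold.
- Freezing $\pi_t$ at $x_H$ shows that $g$ is within $O(\epsilon+h^{\alpha\wedge1}\Delta)$ of a polynomial $\phi(z)^\top c$. This polynomial has coefficients $(c,0,\dots,0)$ in every treated arm, so it cancels in the update.

Thus (11) holds, and the integrated squared risk is $O(\epsilon^2)$.

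### Step 2. The lower bound

The proof of Lemma B.1 does not use that the nominal law is discrete. The construction for $\epsilon_2$ applies unchanged, since its effects are constant in $t\in(0,1]$.

For the other terms, fix a nonzero $\chi_0\in C_c^\infty((0,1))$ with $|\chi_0|\le1$ and $\int\chi_0=0$.

If $\epsilon=\epsilon_1$, take $\pi_t=1$, $\mu_0=0$ and $\tau_t=ch^\gamma\sigma_{H,k}\chi_0(\bar t)g_H$ on $I_k\times H$. If $\epsilon=\epsilon_3$, use (12) with $\omega_H(0)=0$ and $\omega_H(t)=\sigma_{H,k}\chi_0(\bar t)$ for $t\in I_k$.

In both cases the effects have amplitude $O(c\epsilon)=O(cK^{-\eta})$, so they lie in $\mathcal H^\eta(L)$ as functions of $t$ when $c$ is small. One sign affects a set of doses of nominal mass $1/(2K)$, so the Hellinger bounds of Appendix B hold as before. Assouad's lemma gives an integrated squared risk $\gtrsim\epsilon^2\asymp\epsilon_*^2$. ∎
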